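# Rational Entailment in SROEL: a Short Proof by Eliminating Typicality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano and Theseider Dupré gave a polynomial-time Datalog calculus for instance checking under rational entailment in SROEL(⊓,×) with a typicality operator. We give a short proof of its soundness and completeness for knowledge bases in normal form. Four classical axiom schemes replace the operator, and ranks are recovered by counting. The only result imported is Krötzsch's theorem for the logic without typicality. For typicality queries over unsatisfiable knowledge bases, we show that the original statement fails and that a test for contradiction repairs it. We also give a short proof that instance checking under minimal canonical models is PSPACE-hard, which strengthens the known $\Pi^P_2$ lower bound.

## 1 Introduction

Ontologies often describe properties that admit exceptions. One way to express them in a description logic is to rank domain elements by how normal they are, following Lehmann and Magidor [13] and Britz, Heidema and Meyer [1]. The concept $\mathbf T(C)$ then denotes the instances of $C$ of least rank.

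Giordano and Theseider Dupré [9] study this operator in SROEL(⊓,×), Krötzsch's logic for OWL EL [11], allowing it on both sides of inclusions. Their main theorem [9, Theorem 2] says that an extension of Krötzsch's Datalog calculus is sound and complete for instance checking under rational entailment.

Their proof reopens the correctness proof of the classical calculus. For completeness, it builds a domain from equivalence classes and duplicated constants, defines a relation on it, shows that the transitive closure is a suitable strict order, and cuts that order into layers. For soundness, it proves seven statements by simultaneous induction on derivations.

In this paper we observe that the underlying logic can already express typicality. For each concept $B$ under $\mathbf T$, take fresh concept names $T_B,D_B$ and, with two fresh roles $W,L$, the axioms

$$T_B\equiv B\sqcap D_B,\qquad B\sqsubseteq\exists W.T_B,\qquad T_B\times B\sqsubseteq L,\qquad \exists L.D_B\sqsubseteq D_B .$$

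In *any* classical model of these axioms, rank each element by the number of concepts $D_B$ to which it does not belong. Then $T_B$ is exactly $\mathbf T(B)$. This takes a few lines to check and gives the polynomial bound at once (Section 4).

The theorem on the calculus follows by comparing two Datalog programs (Section 5). No domain has to be built, and we use only the statement of Krötzsch's theorem, which involves neither typicality nor ranks. We obtain the equivalence claimed in [9] except for typicality queries over unsatisfiable knowledge bases. There it can fail, and we prove a corrected version.

The other theorem of [9] is that minimal entailment is $\Pi^P_2$-hard. Section 3, which is independent of Sections 4 and 5, proves PSPACE-hardness by a shorter argument.

## 2 SROEL(⊓,×) with typicality

We use the language of [9]. Fix finite sets of concept names, role names and individual names. *Concepts* $C$ and *extended concepts* $E$ are given by

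$$C ::= A\mid\top\mid\bot\mid\{a\}\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathit{Self},\qquad E ::= C\mid\mathbf T(C)\mid E\sqcap E\mid\exists R.E .$$

A *knowledge base* (KB) is a finite set of assertions $E(a)$ and $R(a,b)$, inclusions $E\sqsubseteq E'$, and role axioms

$$R\sqsubseteq S,\qquad R\circ S\sqsubseteq V,\qquad R\sqcap S\sqsubseteq V,\qquad E\times E'\sqsubseteq R,\qquad R\sqsubseteq E\times E' .$$

It is *classical* if $\mathbf T$ does not occur in it.

All KBs obey the role restrictions of [11]. Call $S$ a superrole of $R$ if zero or more axioms of the first kind lead from $R$ to $S$. A role is *simple* unless it is a superrole of the right side of some $R\circ S\sqsubseteq V$. Let $\mathrm{ran}(R)$ collect the $E'$ in axioms $S\sqsubseteq E\times E'$ with $S$ a superrole of $R$. The restrictions are:

- conjoined roles and roles in $\mathit{Self}$ concepts are simple;
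- $\mathrm{ran}(V)\subseteq\mathrm{ran}(S)$ for each axiom $R\circ S\sqsubseteq V$;
- $\mathrm{ran}(V)\subseteq\mathrm{ran}(R)\cup\mathrm{ran}(S)$ for each axiom $R\sqcap S\sqsubseteq V$.

**Definition 1.** A *ranked interpretation* is a classical interpretation $\langle\Delta,\cdot^I\rangle$ together with a well-founded strict partial order $<$ on $\Delta$ that is *modular*: $x<y$ implies $x<z$ or $z<y$, for every $z$. It interprets $\mathbf T(C)$ as the set $\mathrm{Min}_<(C^I)$ of minimal elements of $C^I$. The other constructors and the axioms have their usual meaning.

**Definition 2 (Rational entailment).** A *query* $Q$ is an assertion or a concept inclusion. We write $K\models Q$ if every ranked model of $K$ satisfies $Q$.

When $\mathbf T$ occurs in neither $K$ nor $Q$, the order is irrelevant and this is classical entailment.

## 3 A lower bound for minimal entailment

The *rank* of an element is its height in $<$, starting from $0$. A model of $K$ is *minimal* if no model of $K$, with the same domain and the same extensions of all non-extended concepts, lowers some rank and raises none.

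Let $\mathcal S$ consist of the non-extended subconcepts of $K$ and $Q$ and their complements. A model of $K$ is *canonical* if every subset of $\mathcal S$ that has a common instance in some model of $K$ has one in this model. As in [9], $K$ *minimally entails* $Q$ if $Q$ holds in all minimal canonical models of $K$.

Kozen [10] proved that it is PSPACE-complete to decide whether a given list of deterministic finite automata accept a common word. Let the automata have disjoint state sets $P_1,\dots,P_n$, total transition functions $\tau_i$ and initial states $s_i$. By appending an end marker to all words, we may assume that each has a single final state $f_i\ne s_i$.

Use the states as concept names and put $F=f_1\sqcap\dots\sqcap f_n$. Let $K$ consist of the assertions $s_1(a),\dots,s_n(a),F(b)$ and the following axioms, for all $i$ and all letters $\sigma$:

- (a) $p\sqcap q\sqsubseteq\bot$ for distinct $p,q\in P_i$;
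- (b) $p\times\tau_i(p,\sigma)\sqsubseteq S_{i,\sigma}$ for $p\in P_i$;
- (c) $S_{1,\sigma}\sqcap\dots\sqcap S_{n,\sigma}\sqsubseteq S$;
- (d) $S\sqsubseteq R$ and $R\circ R\sqsubseteq R$.

Fresh roles split (c) into binary conjunctions. Only $R$ is non-simple and there are no range axioms, so the role restrictions hold.

**Proposition 1.** *This $K$ has a minimal canonical model. For $Q=R(a,b)$, and also for $Q=(\exists R.\mathbf T(F))(a)$, it minimally entails $Q$ if and only if the automata accept a common word.*

*Proof.* Let the domain of $\mathcal M_0$ consist of all sets $t$ of states with at most one state from each automaton. Put $p^I=\{t: p\in t\}$, $a^I=\{s_1,\dots,s_n\}$ and $b^I=\{f_1,\dots,f_n\}$. Take the least roles satisfying (b)–(d), and the empty order. This is a model of $K$, and it is minimal because all ranks are $0$. By (a), every element of every model of $K$ satisfies the same members of $\mathcal S$ as some $t$. So $\mathcal M_0$ is canonical.

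(⇒) The query holds in $\mathcal M_0$, where $b^I$ is the only instance of $F$. Hence an $S$-path leads from $a^I$ to $b^I$. Each $S$-edge is a transition of the product automaton, so the path spells a common word.

(⇐) Let $t_0,\dots,t_m$ be an accepting run of the product automaton, where necessarily $m\ge1$. The states in $t_j$ have a common instance in $\mathcal M_0$, so they have one, $x_j$, in any given canonical model. We may take $x_0=a^I$, and any instance of $F$ as $x_m$. By (b)–(d), $(a^I,x_m)\in R^I$. Taking $x_m=b^I$, or $x_m$ minimal in $F^I$, gives $Q$. ∎

**Theorem 1.** *Instance checking under minimal entailment is PSPACE-hard, and hence $\Pi^P_2$-hard, even for classical KBs that have a minimal canonical model.*

In particular the bound holds for *simple* KBs, in which $\mathbf T$ occurs only in inclusions $\mathbf T(C)\sqsubseteq C'$. That case was left open in [9]. The hardness here comes from canonicity and the role axioms, and does not depend on minimizing ranks.

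## 4 Eliminating typicality

Given any KB $K$ and query $Q$, fix a finite set $\mathcal B$ of concepts containing every $B$ such that $\mathbf T(B)$ occurs in $K$ or $Q$. Take fresh roles $W,L$ and fresh concept names $T_B,D_B$ for $B\in\mathcal B$.

Obtain $Q^\circ$ from $Q$ by replacing each $\mathbf T(B)$ with $T_B$. Obtain $K^\circ$ from $K$ in the same way, and add for each $B\in\mathcal B$:

- (T1) $T_B\sqsubseteq B$, $\;T_B\sqsubseteq D_B$, $\;B\sqcap D_B\sqsubseteq T_B$;
- (T2) $B\sqsubseteq\exists W.T_B$;
- (T3) $T_B\times B\sqsubseteq L$;
- (T4) $\exists L.D_B\sqsubseteq D_B$.

One should read $L$ as "has rank at most that of" and $D_B$ as "has no instance of $B$ strictly below it". Thus (T1) is the known decomposition $\mathbf T(B)=B\sqcap\Box\neg B$ of [6]. The new axioms do not affect the role restrictions, so $K^\circ$ is a classical KB.

**Proposition 2.** *$K\models Q$ if and only if $K^\circ\models Q^\circ$.*

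*Proof.* It suffices to convert models in each direction, keeping the domain and the old symbols, so that $T_B^I=\mathrm{Min}_<(B^I)$ for all $B\in\mathcal B$.

Given a ranked model of $K$, define $T_B^I$ by this equation and put

$$D_B^I=\{x:\text{no } z\in B^I\text{ has } z<x\},\qquad L^I=\{(x,y):y\not<x\},\qquad W^I=\Delta\times\Delta .$$

Then (T1) and (T3) hold by definition, and (T2) holds by well-foundedness. For (T4), let $(x,y)\in L^I$ and $y\in D_B^I$. If some $z\in B^I$ had $z<x$, modularity would give $z<y$ or $y<x$, and both are excluded.

Conversely, given a classical model of $K^\circ$, put

$$\delta(x)=\{B\in\mathcal B:x\in D_B^I\},\qquad x<y\iff|\delta(x)|>|\delta(y)| .$$

This order is modular, and it is well-founded since $\mathcal B$ is finite. By (T3) and (T4),

$$x\in T_B^I\ \text{ and }\ y\in B^I\quad\Longrightarrow\quad\delta(x)\supseteq\delta(y).$$

Hence every element of $T_B^I$ is minimal in $B^I$. Now let $y$ be minimal in $B^I$. By (T2) there is some $x\in T_B^I\subseteq B^I$. Since $\delta(x)\supseteq\delta(y)$ and $x\not<y$, we have $\delta(y)=\delta(x)$. By (T1) this set contains $B$, and so $y\in T_B^I$. ∎

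With the least choice of $\mathcal B$, the translation has linear size. Classical instance checking and subsumption in SROEL(⊓,×) take polynomial time [11], so we obtain:

**Corollary 1.** *Instance checking and subsumption under rational entailment are decidable in polynomial time.*

## 5 Correctness of the Datalog calculus

We first state the calculus of [9] in full. A KB is in *normal form* if its axioms have the shapes below, where $A,B,C$ are concept names. Each axiom is represented by an *input fact*.

| Axiom | Fact | Axiom | Fact |
|---|---|---|---|
| $C(a)$ or $\{a\}\sqsubseteq C$ | subClass(a,C) | $\exists R.\mathit{Self}\sqsubseteq C$ | subSelf(R,C) |
| $R(a,b)$ | supEx(a,R,b,b) | $A\sqsubseteq\exists R.\mathit{Self}$ | supSelf(A,R) |
| $\top\sqsubseteq C$ | top(C) | $R\sqsubseteq S$ | subRole(R,S) |
| $A\sqsubseteq\bot$ | bot(A) | $R\circ S\sqsubseteq V$ | subRChain(R,S,V) |
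| $A\sqsubseteq\{a\}$ | subClass(A,a) | $R\sqcap S\sqsubseteq V$ | subRConj(R,S,V) |
| $A\sqsubseteq C$ | subClass(A,C) | $A\times B\sqsubseteq R$ | subProd(A,B,R) |
| $A\sqcap B\sqsubseteq C$ | subConj(A,B,C) | $R\sqsubseteq A\times B$ | supProd(R,A,B) |
| $\exists R.A\sqsubseteq C$ | subEx(R,A,C) | $A\sqsubseteq\mathbf T(B)$ | supTyp(A,B) |
| $A\sqsubseteq\exists R.B$ | supEx(A,R,B,e) | $\mathbf T(B)\sqsubseteq C$ | subTyp(B,C) |

The constant $e$ is fresh for each axiom. Further input facts nom(a), cls(A) and rol(R) declare the signature. For a classical KB $N$ in normal form, Krötzsch's program $P(N)$ consists of the input facts and these rules:

```
(1)  inst(x,x)       ← nom(x)
(2)  self(x,v)       ← nom(x), triple(x,v,x)
(3)  inst(x,z)       ← top(z), inst(x,z')
(4)  inst(x,y)       ← bot(z), inst(u,z), inst(x,z'), cls(y)
(5)  inst(x,z)       ← subClass(y,z), inst(x,y)
(6)  inst(x,z)       ← subConj(y1,y2,z), inst(x,y1), inst(x,y2)
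(7)  inst(x,z)       ← subEx(v,y,z), triple(x,v,x'), inst(x',y)
(8)  inst(x,z)       ← subEx(v,y,z), self(x,v), inst(x,y)
(9)  triple(x,v,x')  ← supEx(y,v,z,x'), inst(x,y)
(10) inst(x',z)      ← supEx(y,v,z,x'), inst(x,y)
(11) inst(x,z)       ← subSelf(v,z), self(x,v)
(12) self(x,v)       ← supSelf(y,v), inst(x,y)
(13) triple(x,w,x')  ← subRole(v,w), triple(x,v,x')
(14) self(x,w)       ← subRole(v,w), self(x,v)
(15) triple(x,w,x'') ← subRChain(u,v,w), triple(x,u,x'), triple(x',v,x'')
(16) triple(x,w,x')  ← subRChain(u,v,w), self(x,u), triple(x,v,x')
(17) triple(x,w,x')  ← subRChain(u,v,w), triple(x,u,x'), self(x',v)
(18) triple(x,w,x)   ← subRChain(u,v,w), self(x,u), self(x,v)
(19) triple(x,w,x')  ← subRConj(v1,v2,w), triple(x,v1,x'), triple(x,v2,x')
(20) self(x,w)       ← subRConj(v1,v2,w), self(x,v1), self(x,v2)
(21) triple(x,w,x')  ← subProd(y1,y2,w), inst(x,y1), inst(x',y2)
(22) self(x,w)       ← subProd(y1,y2,w), inst(x,y1), inst(x,y2)
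(23) inst(x,z1)      ← supProd(v,z1,z2), triple(x,v,x')
(24) inst(x,z1)      ← supProd(v,z1,z2), self(x,v)
(25) inst(x',z2)     ← supProd(v,z1,z2), triple(x,v,x')
(26) inst(x,z2)      ← supProd(v,z1,z2), self(x,v)
(27) inst(y,z)       ← inst(x,y), nom(y), inst(x,z)
(28) inst(x,z)       ← inst(x,y), nom(y), inst(y,z)
(29) triple(z,u,y)   ← inst(x,y), nom(y), triple(z,u,x)
```

**Krötzsch's theorem [11].** *For a classical KB $N$ in normal form, a concept name $C$ and an individual name $a$, we have $N\models C(a)$ if and only if $P(N)\vdash\mathrm{inst}(a,C)$.*

Now let $K$ be in normal form, and let $Q$ be $C(a)$ or $\mathbf T(C)(a)$ with $C$ a concept name. The *goal* $G_Q$ is $\mathrm{inst}(a,C)$ or $\mathrm{typ}(a,C)$, respectively. The calculus of [9] treats $\top$ as a concept name. Accordingly, we assume that $K$ contains $\top\sqsubseteq\mathit{Top}$ for a reserved name $\mathit{Top}$. Let $\mathcal B$ consist of $\mathit{Top}$ and the names under $\mathbf T$ in $K$ or $Q$.

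The program $\Pi(K)$ consists of the input facts of $K$, a fact $\mathrm{auxtc}(\mathit{aux}_B,B)$ with a fresh constant $\mathit{aux}_B$ for each $B\in\mathcal B$, rules (1)–(29), and:

```
(SupTyp) typ(x,z)      ← supTyp(y,z), inst(x,y)
(SubTyp) inst(x,z)     ← subTyp(y,z), typ(x,y)
(Refl)   inst(x,z)     ← typ(x,z)
(A0)     typ(y,z)      ← inst(x,z), auxtc(y,z)
(A1)     leqRank(x,y)  ← typ(x,z), inst(y,z)
(A2)     sameRank(x,y) ← typ(x,z), typ(y,z)
(A3)     typ(x,z)      ← sameRank(x,y), inst(x,z), typ(y,z)
(B1)     sameRank(x,z) ← sameRank(x,y), sameRank(y,z)
(B2)     sameRank(x,y) ← sameRank(y,x)
(B3)     leqRank(x,y)  ← sameRank(y,x)
(B4)     leqRank(x,z)  ← leqRank(x,y), leqRank(y,z)
(B5)     sameRank(x,y) ← leqRank(x,y), leqRank(y,x)
(B6)     sameRank(x,y) ← nom(y), inst(x,y)
```

The rules are fixed, so $\Pi(K)$ can be evaluated in polynomial time. A *clash* is an atom $\mathrm{inst}(u,Z)$ such that $Z\sqsubseteq\bot$ is in $K$.

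**Theorem 2.** *Let $K$ be in normal form, and let $Q$ be $C(a)$ or $\mathbf T(C)(a)$ with $C$ a concept name. If $K$ is satisfiable or $Q=C(a)$, then*

$$K\models Q\iff\Pi(K)\vdash G_Q .$$

*In every case, $K\models Q$ if and only if $\Pi(K)$ derives $G_Q$ or a clash.*

*Proof.* The KB $K^\circ$ is classical and in normal form. Choose $\mathit{aux}_B$ as the fresh constant for its axiom (T2). Let $J$ and $H$ be the least Herbrand models of $\Pi(K)$ and $P(K^\circ)$. By Proposition 2 and Krötzsch's theorem,

$$K\models Q\iff G_{Q^\circ}\in H. \tag{$*$}$$

We compare $J$ and $H$ by extending each to a model of the other program.

*Completeness, when $J$ has no clash.* Write $x\preceq y$ for $\mathrm{leqRank}(x,y)\in J$. This relation is transitive by (B4). Form $J'$ by adding to $J$ the input facts of $K^\circ$ and the atoms

- $\mathrm{inst}(x,T_B)$ if $\mathrm{typ}(x,B)\in J$;
- $\mathrm{inst}(x,D_B)$ if $x\preceq y$ and $\mathrm{typ}(y,B)\in J$ for some $y$;
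- $\mathrm{triple}(x,L,y)$ if $x\preceq y$;
- $\mathrm{self}(x,L)$, $\mathrm{self}(x,W)$ and $\mathrm{triple}(x,W,y)$ for all constants $x,y$.

We check that $J'$ is closed under (1)–(29). Only rule instances with an added atom in the body need attention.

Each body in (5)–(26) starts with an input fact, which supplies the second argument of every other body atom. All added inst, triple and self atoms have a new symbol as second argument. So these rules need checking only for the axioms of $K^\circ$ that contain a new symbol:

| Axiom | Rule | Why the head is in $J'$ |
|---|---|---|
| $A\sqsubseteq T_B$, $T_B\sqsubseteq C$ coming from $K$ | (5) | (SupTyp), (SubTyp) |
| $T_B\sqsubseteq B$ | (5) | (Refl) |
| $T_B\sqsubseteq D_B$ | (5) | $\mathrm{typ}(x,B)$ gives $x\preceq x$ by (Refl), (A1) |
| $B\sqcap D_B\sqsubseteq T_B$ | (6) | $\mathrm{inst}(x,B)$, $x\preceq y$ and $\mathrm{typ}(y,B)$ give $\mathrm{typ}(x,B)$ by (A1), (B5), (A3) |
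| $B\sqsubseteq\exists W.T_B$ | (9); (10) | always present; (A0) |
| $T_B\times B\sqsubseteq L$ | (21); (22) | (A1); always present |
| $\exists L.D_B\sqsubseteq D_B$ | (7); (8) | transitivity of $\preceq$; the head is in the body |

Rule (1) is unaffected. The heads of (2) for $L$ and $W$ are always present. Rule (4) cannot fire without a clash.

For (3), it suffices that every $x$ with $\mathrm{typ}(x,B)\in J$, or occurring in a rank atom of $J$, already has an atom $\mathrm{inst}(x,\cdot)$ in $J$. This follows from (Refl) and (1), since only (A1), (A2) and (B6) bring constants into rank atoms.

In (27)–(29), the premises $\mathrm{inst}(x,y)$ and $\mathrm{nom}(y)$ lie in $J$. By (B6), (B2) and (B3), both sameRank and $\preceq$ hold between $x$ and $y$ in both directions. By transitivity, $x$ and $y$ belong to the same $D_B$ and have the same $L$-predecessors. By (27) and (28) in $J$ they belong to the same $B$, and hence to the same $T_B$ by (Refl) and (A3). The heads for $W$ are always present.

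Thus $H\subseteq J'$. If $K\models Q$, then $(*)$ gives $G_{Q^\circ}\in J'$, which means $G_Q\in J$.

*Soundness.* Put $\delta(x)=\{B\in\mathcal B:\mathrm{inst}(x,D_B)\in H\}$. Form $H'$ by adding to $H$ the supTyp, subTyp and auxtc facts of $\Pi(K)$ and the atoms

- $\mathrm{typ}(x,B)$ if $\mathrm{inst}(x,T_B)\in H$;
- $\mathrm{leqRank}(x,y)$ if $\delta(x)\supseteq\delta(y)$;
- $\mathrm{sameRank}(x,y)$ if $\delta(x)=\delta(y)$.

Rules (1)–(29) mention none of these predicates, so they still hold. The other rules hold for the following reasons:

| Rule | Reason |
|---|---|
| (SupTyp), (SubTyp), (Refl) | (5) |
| (A0) | (10) for (T2) |
| (A1) | (21) for (T3), then (7) for every axiom (T4) |
| (A2) | (Refl) and (A1), in both directions |
| (A3) | (5) and (6) for (T1) |
| (B1)–(B5) | properties of $=$ and $\supseteq$ |
| (B6) | (27) and (28) |

Thus $J\subseteq H'$. If $G_Q\in J$, then $G_{Q^\circ}\in H$, and $K\models Q$ by $(*)$.

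*The case of a clash.* Suppose that $J$ contains a clash $\mathrm{inst}(u,Z)$. By (1) and (4), it contains $\mathrm{inst}(a,A)$ for every concept name $A$. Soundness for the query $Z(a)$, with the same $\mathcal B$, shows that $K$ is unsatisfiable. So $K\models Q$, and if $Q=C(a)$ then also $G_Q\in J$. Both claims follow. ∎

In [9, Theorem 2] the first equivalence is stated without a proviso. The next example shows that one is needed.

**Example 1.** Let $K=\{A(a),\ A\sqsubseteq\bot,\ \top\sqsubseteq\mathit{Top}\}$. It has no model, so it entails $\mathbf T(A)(a)$. Take the facts of $\Pi(K)$ and $\mathrm{inst}(a,a)$. Make $a$, $\mathit{aux}_A$ and $\mathit{aux}_{\mathit{Top}}$ instances of both $A$ and $\mathit{Top}$, and make only the two auxiliary constants typical instances of both. Add the rank atoms that hold when these two have rank $0$ and $a$ has rank $1$. The resulting set is closed under all rules and omits $\mathrm{typ}(a,A)$.

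## 6 Related Work

The calculus and the polynomial bound are due to Giordano and Theseider Dupré [9], building on Krötzsch [11,12]. Our (T2) and (T3) are their rules (A0) and (A1) read as axioms. The concept product that makes (T3) expressible was studied by Rudolph, Krötzsch and Hitzler [14].

Counting also avoids a difficulty in the completeness proof of [9], whose layering can separate constants related by sameRank. For $\{A(a),\,A(b),\,C(b),\,A\sqsubseteq\mathbf T(B),\,\mathbf T(C)\sqsubseteq C\}$, it puts $a$ and $\mathit{aux}_C$ in layer 1 and $b$ in layer 2, although $a$ and $b$ must both be typical instances of $B$.

The closest antecedent of Proposition 2 is the encoding into SHIQ by Giordano, Gliozzi, Olivetti and Pozzato [7, Proposition 5]. It introduces a concept name for each $\Box\neg B$, and obtains well-foundedness by comparing the sets of such concepts that elements satisfy. Both ideas reappear here. That encoding uses negation and universal restrictions, and treats typicality on the left of inclusions. Giordano and Gliozzi [5] give an encoding for preferential SROIQ. What we add is that (T1)–(T4) stay within SROEL(⊓,×) and capture the ranked semantics for typicality in any position.

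Our counting argument uses at most $|\mathcal B|+1$ ranks, in agreement with the small rank theorem of [8], where $\Box\neg B$ is encoded in answer set programming. Polynomial procedures for rational closure, a different entailment relation, are given in [3] for nominal safe $\mathcal{ELO}_\bot$ and in [2] for DL-Lite.

The lower bound in [9] is obtained from minimal models of disjunctive programs [4]. That reduction needs no role other than the universal one, but places $\mathbf T$ inside conjunctions and existential restrictions. Ours uses role conjunction and transitivity, and no typicality in the KB.

## 7 Conclusions

Under rational entailment, typicality in SROEL(⊓,×) can be replaced by classical axioms of linear size, so any reasoner for the classical logic decides the extended one. The calculus of [9], with a clash test for unsatisfiable inputs, gives the same answers as Krötzsch's calculus run on this translation. For minimal entailment we have proved a PSPACE lower bound, and we do not claim that it is tight.
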